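# Tight Validation Set Sizes for Pruning and Reweighting a Retrieval Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval-augmented model can be improved by pruning or reweighting the sources of its corpus, using weights that maximize the multilinear extension of a top-$K$ utility on a validation set. We ask how large that validation set must be, and determine the answer up to absolute constants in terms of $K$ and the source sizes. For an additive utility, selecting among $T$ individual data points to within $\epsilon$ of the optimum takes $\Theta(T/(K\epsilon^2))$ validation tuples. This improves the standard bound by a factor of $K$, with no logarithmic loss, for arbitrary rankings. Majority vote admits no such saving. We also show that reweighting is statistically more expensive than pruning. For sources of size $m\gg K$, the extra factor is $\log\log(m/K)$ for additive utilities and $\log K+\log\log(m/K)$ for majority vote.

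## 1 Introduction

A retrieval-augmented model answers a question from the $K$ highest-ranked data points of a corpus. Unreliable data points harm it in two ways: they supply wrong answers, and they displace useful evidence.

**Learning weights for data sources.** Lyu et al. [1] address this problem by giving each of $M$ sources a weight $w_i$. Every data point of source $i$ is kept independently with probability $w_i$. The expected utility is the multilinear extension with weights tied within sources, and they optimize it on a validation set. They then either sample from the weights (*reweighting*) or delete whole sources (*pruning*). Their exact gradients concern an additive utility, while their predictions use majority vote.

**Overfitting the validation set.** A validation tuple affects only a small part of the corpus, which is the reason given in [1] for grouping data points into sources. How many tuples are needed before the learned weights work on new questions? How does this number depend on the grouping, on the utility, and on the choice between pruning and reweighting?

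**Earlier bounds.** Algorithms for nearest neighbor data values [1, 2, 3] take the validation set as given. For pruning, a union bound shows that $O(M/\epsilon^2)$ tuples suffice. For reweighting a corpus of $T$ points, the objective is a polynomial of degree at most $T$, so sign-pattern counting [4] gives $O(M\log T/\epsilon^2)$. Neither bound improves with $K$, and we know of no better ones for this problem.

The closest work is by Inane et al. [5]. They construct subset selection problems that require a validation set at least proportional to the training set, matching the union bound in that parameter. Other work treats learned retrievers over a fixed corpus [6], portfolios of retrievers [7], and 1-nearest neighbor rules with freely placed prototypes [8].

Our contributions are as follows.

- We determine the minimax validation set size for pruning and reweighting, under additive utilities, majority vote, and general top-$K$ utilities (Theorem 2.1).
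- We prove that an additive utility saves a factor of up to $K$, using a chaining argument that loses no logarithm (Section 2.2).
- We give matching lower bounds that separate reweighting from pruning (Section 2.3).
- We show that majority vote inherits the saving when it wins by a margin (Section 2.4).

## 2 Bounds on the Validation Set Size

The corpus $\mathcal D_{ret}$ is partitioned into $M$ sources with sizes $m_1,\dots,m_M\ge1$. We write $a_i=m_i/K$ and assume $T=\sum_i m_i\ge K$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Utility functions.** A validation tuple $x$ specifies a ranking of the corpus and a utility $U_x(\mathcal S)\in[0,1]$ for every $\mathcal S\subseteq\mathcal D_{ret}$. Let $\operatorname{top}_K(\mathcal S)$ be the $\min(K,|\mathcal S|)$ highest-ranked points of $\mathcal S$. We consider three models.

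- A *general* utility is any function of $\operatorname{top}_K(\mathcal S)$.
- An *additive* utility is $U_x(\mathcal S)=\frac1K\sum_{d\in\operatorname{top}_K(\mathcal S)}u_x(d)$, with $u_x(d)\in[0,1]$.
- In a *majority vote*, each point supplies an answer. The utility is 1 if the most frequent answer in $\operatorname{top}_K(\mathcal S)$ is true, and 0 otherwise. Ties go to the tied answer with the highest-ranked supporter, and $U_x(\emptyset)=0$.

**The learning problem.** Let $\tilde U_x(w)=\mathbb E\,U_x(\mathcal S)$, where $\mathcal S$ keeps each point of source $i$ independently with probability $w_i$. The allowed weights are $W=\{0,1\}^M$ for pruning and $W=[0,1]^M$ for reweighting. A learner sees $N$ independent tuples from an unknown distribution $P$ and returns $\hat w\in W$. Write $\tilde U_{val}$ for the validation average of $\tilde U_x$, and $\tilde U_P$ for its mean under $P$. The *regret* is $\max_{w\in W}\tilde U_P(w)-\tilde U_P(\hat w)$.

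**Definition 2.1 (Validation Dimension).** The validation dimension $D$ is given by the following table.

| | Pruning | Reweighting |
|---|---|---|
| Additive | $\sum_i\min(1,a_i)$ | $\sum_i\log\big(1+\log(1+a_i)\big)$ |
| Majority vote or general | $M$ | $\sum_i\log\big(1+K\log(1+a_i)\big)$ |

Every entry is at least $1/2$, by subadditivity and $\sum_i a_i\ge1$.

**Theorem 2.1.** *In each case, the following statements hold.*

1. *For every $P$, with probability at least $1-\delta$,*
$$\sup_{w\in W}|\tilde U_{val}(w)-\tilde U_P(w)|\le C\sqrt{\frac{D+\log(1/\delta)}N}.$$
*A maximizer of $\tilde U_{val}$ has expected regret at most $C\sqrt{D/N}$.*

2. *Suppose the sources can be split into two groups with at least $K$ points each. Then every learner has expected regret at least $c\min(1,\sqrt{D/N})$ for some $P$.*

Thus $\Theta(D/\epsilon^2)$ tuples are necessary and sufficient for expected regret $\epsilon$, whenever $\epsilon$ is below an absolute constant. Part 2 needs some condition on the sources, since pruning a single source is trivial. The uniform bound in part 1 covers the output of any optimizer, including projected gradient descent followed by a threshold tuned on the same validation set.

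**Reduction to Gaussian width.** Fix tuples $x_1,\dots,x_N$. For a family $f_x(w)$, write $f(w)=(f_{x_j}(w))_{j\le N}$ and
$$\mathcal G(f,W)=\mathbb E\sup_{w\in W}\langle g,f(w)\rangle,\qquad g\sim\mathcal N(0,I_N).$$
Symmetrization [9] gives, for either sign,
$$\mathbb E\sup_{w\in W}\pm\big(\tilde U_{val}(w)-\tilde U_P(w)\big)\le\frac{\sqrt{2\pi}}N\,\mathbb E\,\mathcal G(\tilde U,W).$$
The expected regret of a maximizer is at most the left side with the plus sign. By McDiarmid's inequality, all of part 1 therefore follows from $\mathcal G(\tilde U,W)\le C\sqrt{ND}$. This is proved in Theorems 2.2 and 2.4.

### 2.1 Upper Bound for Models with General Utility Functions

Independent sampling is a mixture of rules that keep a fixed number of points from each source. These numbers matter only up to a relative error of about $1/K$, so few of their values need to be distinguished.

**Theorem 2.2.** *For general utilities, $\mathcal G(\tilde U,W)\le C\sqrt{ND}$, with $D$ from the second row.*

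*Proof.* See Appendix A. ∎

### 2.2 Upper Bound for Models with an Additive Utility Function

An additive utility is not linear in the kept set, because deletions pull in points from arbitrarily far down the ranking. We track this movement in a continuous model.

**Definition 2.2 (Fluid Utility).** Fix a tuple $x$. The point of rank $j$ occupies the cell $((j-1)/K,\,j/K]$. Let $u(t)$ be its utility on that cell, and let $u(t)=0$ for $t>T/K$. For $w\in[0,\infty)^M$, let the measure $\mu_w$ have density $w_i$ on the cells of source $i$, and density 1 beyond $T/K$. The *cutoff* and the *fluid utility* are
$$\tau(w)=\min\{t:\mu_w[0,t]=1\},\qquad F_x(w)=\int_0^{\tau(w)}u\,d\mu_w .$$

For $w\in\{0,1\}^M$ we have $F_x(w)=\tilde U_x(w)$.

**Theorem 2.3.** *For every finite $W_0\subseteq W$, we have $\mathcal G(F,W_0)\le C\sqrt{ND}$, with $D$ from the first row.*

*Proof.* See Appendix B. ∎

The main idea is to round $w$ randomly to a *sketch* of about $qD$ bits, which determines the utility to within about $q^{-1/2}$. Ordinary chaining would pay $\sqrt{ND}$ at every scale $q$ and lose a logarithm. We instead use one sketch to locate the cutoff, and the next sketch only inside the remaining window. That window has mass about $q^{-1/2}$, so the error there is about $q^{-3/4}$, and the scales become summable.

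Random sparsification goes back to Maurey [10], and our rounding grid is of the kind used in Morris's approximate counter [11]. The exponent $3/4$ has the same origin as in Bahadur's representation of sample quantiles [12].

**Theorem 2.4.** *For additive utilities, $\mathcal G(\tilde U,W)\le C\sqrt{ND}$, with $D$ from the first row.*

*Proof.* See Appendix C. ∎

### 2.3 Matching Lower Bounds

Part 2 of Theorem 2.1 is proved in Appendix D. We count the independent binary decisions that the weights can make.

Under an additive utility, a decision needs about $K$ points. Under a vote, one point can settle it. A fractional weight makes further decisions by controlling how deep the retriever reaches. An additive utility can distinguish about $\log a_i$ depths, which encode about $\log\log a_i$ decisions. A vote can also distinguish about $\sqrt{\min(m_i,K)}$ values of the number of kept points.

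### 2.4 A Margin Bound for Majority Vote

The next result applies when the corpus is pruned using an additive utility and predictions are made by voting, as in [1]. For $w\in\{0,1\}^M$, let $A_x(w)$ be the number of retrieved points that give the true answer, divided by $K$.

**Corollary 2.5.** *Fix $0<\gamma\le1/2$. With probability at least $1-\delta$, every $w\in\{0,1\}^M$ satisfies*
$$P(\text{vote is wrong})\le\frac{|\{j:A_{x_j}(w)<\frac12+\gamma\}|}N+\frac C\gamma\sqrt{\frac{\sum_i\min(1,a_i)}N}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*Proof.* We use the standard margin argument [13]. Let $\psi$ equal 1 up to $1/2$, equal 0 from $1/2+\gamma$ on, and be linear in between. A wrong vote has $A_x(w)\le1/2$, so $\psi(A_x(w))=1$. The utility $A$ is additive and $\psi$ is $1/\gamma$-Lipschitz. Hence the Sudakov–Fernique inequality (stated in Appendix B) gives $\mathcal G(\psi\circ A,W)\le\mathcal G(A,W)/\gamma$. Apply Theorem 2.4, symmetrization, and McDiarmid's inequality. ∎

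## 3 Evaluation of the Bounds

*Setup.* We specialize Definition 2.1 to sources of equal size $m$. The table gives the order of $D/M$, the validation cost per source.

| | $1\le m\le K$ | $m\ge16K$ |
|---|---|---|
| Additive, pruning | $m/K$ | $1$ |
| Additive, reweighting | $m/K$ | $\log\log(m/K)$ |
| Vote, pruning | $1$ | $1$ |
| Vote, reweighting | $\log(1+m)$ | $\log K+\log\log(m/K)$ |

*Results and discussion.* For additive utilities and $m\le K$, the dimension is $\Theta(T/K)$ regardless of $m$. Grouping therefore gives no worst-case saving, beyond a constant, until sources contain more than $K$ points. In this regime it suffices that the $NK$ retrieval slots of the validation set number about $1/\epsilon^2$ per data point. For majority vote, larger sources help even below size $K$, and they help pruning more than reweighting.

The upper bounds also cover question-specific lists, such as the search results used in [1]. Let $m_i$ bound the number of occurrences of source $i$ in one list. Identify its $j$th occurrence with a fixed data point, rank the unused points last, and let the utility ignore them.

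## 4 Conclusion

We determined the validation set size needed to prune or reweight a top-$K$ retrieval corpus. Additive utilities save a factor of up to $K$ over majority vote, and fractional weights on large sources carry an unavoidable extra cost. The bounds are worst-case and their constants are not optimized. They concern the amount of data, and do not provide an efficient algorithm for finding a global maximizer.

## References

[1] X. Lyu, S. Grafberger, S. Biegel, S. Wei, M. Cao, S. Schelter, C. Zhang. Improving retrieval-augmented large language models via data importance learning. arXiv:2307.03027, 2023.

[2] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB*, 2019.

[3] G. Zhang, L. Oettershagen, L. Wang, A. Gionis. Efficient Banzhaf-based data valuation for k-nearest neighbors classification. arXiv:2605.21033, 2026.

[4] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

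[5] A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

[6] S. Basu, A. S. Rawat, M. Zaheer. A statistical framework for data-dependent retrieval-augmented models. arXiv:2408.15399, 2024.

[7] M. Stouras, V. Cohen-Addad, S. Lattanzi, O. Svensson. Retriever portfolios: a principled approach to adaptive RAG. arXiv:2605.31176, 2026.

[8] I. Gunn, L. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[11] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

[12] R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 1966.

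[13] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

[14] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

## A Details of Theorem 2.2

We use two standard bounds [9]. First, the expected maximum of $n$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log n}$. This settles pruning, where $n=2^M$ and $\sigma^2=N$. Second, Dudley's inequality bounds the Gaussian width of a set by $C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is its Euclidean covering number at radius $r$.

For reweighting, put $H=\sum_i\log(1+K\log(1+a_i))$. Since $K\log(1+1/K)\ge\log2$, we have $H\ge M/2$.

**Definition A.1 (Quota Utility).** For $k\in Q=\prod_i\{0,\dots,m_i\}$, let $V_x(k)$ be the expected utility when a uniformly random $k_i$-subset of source $i$ is kept, independently across sources.

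Conditioning on the numbers of kept points expresses $\tilde U(w)$ as a convex combination of the vectors $V(k)$. Therefore
$$\mathcal G(\tilde U,[0,1]^M)\le\mathcal G(V,Q).\tag{1}$$

Say that $k'$ is *$\eta$-below* $k$ if $(1-\eta)k_i\le k_i'\le k_i$ for all $i$.

**Lemma A.1.** *If $k'$ is $\eta$-below $k$, then $|V_x(k)-V_x(k')|\le K\eta$. For additive utilities, the bound improves to $\eta$.*

*Proof.* Draw $\mathcal S$ with quotas $k$, and subsample it uniformly to quotas $k'$. The expected number of deleted points of $\operatorname{top}_K(\mathcal S)$ is at most $K\eta$. If none is deleted, the utility is unchanged. If $r$ are deleted, at most $r$ points replace them, so an additive utility changes by at most $r/K$. ∎

**Lemma A.2.** *For $0<t\le1$, there is $Q_t\subseteq Q$ that contains a vector $(t/K)$-below each $k\in Q$ and satisfies*
$$\log|Q_t|\le H\big(1+2\log(2/t)\big).$$

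*Proof.* Let $\eta=t/K$. In coordinate $i$, group the integers $0\le k\le m_i$ by the value of $\lfloor2\eta^{-1}\log(1+\eta k)\rfloor$, and keep the least integer of each group. If $k'<k$ lie in one group, concavity gives
$$\frac{\eta(k-k')}{1+\eta k}\le\log(1+\eta k)-\log(1+\eta k')<\frac\eta2.$$
Thus $2(k-k')<1+\eta k$. Since $k-k'\ge1$, we get $k-k'<\eta k$.

There are at most $1+(2K/t)\log(1+a_i)$ groups. Taking the product over coordinates gives $\log|Q_t|\le H+M\log(2/t)$, and $M\le2H$. ∎

The set $V(Q)$ has diameter at most $\sqrt N$, and $V(Q_t)$ covers it at radius $t\sqrt N$. Dudley's inequality gives
$$\mathcal G(V,Q)\le C\sqrt{NH}\int_0^1\sqrt{1+2\log(2/t)}\,dt\le C\sqrt{NH}.$$
Together with (1), this proves Theorem 2.2. ∎

## B Details of Theorem 2.3

We use the Sudakov–Fernique inequality [9]. If centered Gaussian processes on a finite set satisfy $\mathbb E(X_w-X_{w'})^2\le\mathbb E(Y_w-Y_{w'})^2$ for all pairs, then $\mathbb E\max_w X_w\le\mathbb E\max_w Y_w$. All norms below are Euclidean.

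### B.1 Comparing Two Cutoffs

For a fixed tuple, define the planar curve
$$\Gamma_w(t)=\Big(\int_0^tu\,d\mu_w,\ \int_0^t(1-u)\,d\mu_w\Big).$$
It is affine in $w$, and both coordinates are nondecreasing in $t$. At $t=\tau(w)$ it equals $(F_x(w),1-F_x(w))$.

**Lemma B.1.** *If $t$ lies in the closed interval between $\tau(w)$ and $\tau(w')$, then*
$$|F_x(w)-F_x(w')|\le\|\Gamma_w(t)-\Gamma_{w'}(t)\|.$$

*Proof.* Suppose $\tau(w)\le t\le\tau(w')$. By monotonicity, the first coordinate of $\Gamma_w(t)-\Gamma_{w'}(t)$ is at least $F_x(w)-F_x(w')$. The second is at least $F_x(w')-F_x(w)$. ∎

The same proof applies when each data point has its own weight.

### B.2 Sketching the Weights

**Definition B.1 (Sketch).** Fix a resolution $q\ge16$ and the grid $\{e^{j/q}-1:j=0,1,\dots\}$. Draw a seed $\rho$ uniformly from $[0,1]^M$. For $w\in W$, put $y_i=a_iw_i$, and let $y_i^-\le y_i<y_i^+$ be consecutive grid points. Set
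$$\hat y_i=\begin{cases}y_i^+&\text{if }\rho_i<(y_i-y_i^-)/(y_i^+-y_i^-),\\ y_i^-&\text{otherwise.}\end{cases}$$
The *sketch* of $w$ is $\hat w=(\hat y_i/a_i)_i$. Its entries may exceed 1. The same seed is used for every $w$.

The errors $\zeta_i=y_i-\hat y_i$ are independent and centered. The grid gap is at most $2(1+y_i)/q$, so
$$|\zeta_i|\le\frac{2(1+y_i)}q,\qquad \mathbb E\zeta_i^2=(y_i-y_i^-)(y_i^+-y_i)\le\frac{2y_i(1+y_i)}q.\tag{2}$$

**Lemma B.2.** $\mathbb E\log|\{\hat w:w\in W\}|\le qD$.

*Proof.* For a fixed seed, rounding is nondecreasing and sends 0 to 0. Let $J_i$ be the grid index to which $a_i$ is rounded. Unbiasedness and Jensen's inequality give $\mathbb EJ_i\le q\log(1+a_i)$.

For reweighting, coordinate $i$ takes at most $1+J_i$ values, and
$$\mathbb E\log(1+J_i)\le\log(1+q\log(1+a_i))\le q\log(1+\log(1+a_i)).$$
For pruning, it takes at most $1+\min(1,J_i)$ values. The expected logarithm of this number is at most $\min(1,qa_i)\le q\min(1,a_i)$. Sum over $i$. ∎

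For an interval $I$, let $h_i(I)\in[0,1]$ be the fraction of the total cell length of source $i$ that lies in $I$. Then
$$\sum_i y_ih_i(I)\le\mu_w(I),\qquad \mu_w(I)-\mu_{\hat w}(I)=\sum_i\zeta_ih_i(I).$$

**Lemma B.3.** *Let $I$ be a fixed closed interval with $\mu_w(I)=r$, and let $\Delta=\Gamma_w-\Gamma_{\hat w}$. Then*
$$\mathbb E\sup_{s,t\in I}\|\Delta(t)-\Delta(s)\|^2\le64(r+r^2)/q.$$

*Proof.* On $I$, each coordinate of $\Delta(t)-\Delta(\min I)$ has the form $\sum_i\zeta_ie_i\Phi_i(t)$. Here $0\le e_i\le h_i(I)$, and $\Phi_i$ is a distribution function on $I$.

Draw $X_i\sim\Phi_i$ independently of the seed. The sum equals $\mathbb E_X\sum_i\zeta_ie_i\mathbf 1\{X_i\le t\}$. Given the $X_i$, the inner expression runs through partial sums of independent centered variables in a fixed order. Jensen's inequality, Doob's $L^2$ inequality, and (2) give
$$\mathbb E\sup_{t\in I}\Big|\sum_i\zeta_ie_i\Phi_i(t)\Big|^2\le4\sum_i h_i(I)^2\,\mathbb E\zeta_i^2\le\frac{8(r+r^2)}q.$$
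Allowing two endpoints costs a factor of 4, and there are two coordinates. ∎

**Lemma B.4.** *Let $R$ be the $\mu_w$-mass of the interval between $\tau(w)$ and $\tau(\hat w)$. Then $\mathbb ER^2\le C/q$.*

*Proof.* Let $s\ge16/q$. Fix $t_+$ with $\mu_w[0,t_+]=1+s$. If $s<1$, also fix $t_-$ with $\mu_w[0,t_-]=1-s$. When $R>s$, either $\mu_{\hat w}[0,t_+]\le1$ or $\mu_{\hat w}[0,t_-]\ge1$. Hence $|\sum_i\zeta_ih_i(I)|\ge s$ for one of at most two fixed intervals $I$, each of mass at most $1+s$.

By (2), the sources with $y_i\ge1$ contribute at most $4(1+s)/q\le s/2$ in absolute value. The other summands are bounded by $4/q$ and have total variance at most $4(1+s)/q$. Bernstein's inequality gives
$$\Pr(R>s)\le4\exp\Big(-\frac{qs^2}{40(1+s)}\Big).$$
Therefore
$$\mathbb ER^2\le(16/q)^2+\int_0^\infty8s\big(e^{-qs^2/80}+e^{-qs/80}\big)\,ds\le C/q.\qquad∎$$

### B.3 Chaining the Sketches

For $n\ge0$, let $w^n$ be the sketch of $w\in W_0$ at resolution $q_n=16^{n+1}$, using independent seeds $\rho^n$. Call $\kappa_n(w)=(w^0,\dots,w^n)$ the *label* of $w$ at level $n$. Let $L_n$ be the logarithm of the number of labels at that level. Lemma B.2 gives
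$$\mathbb EL_n\le2q_nD.\tag{3}$$
Since $w^n\to w$, distinct weights eventually have distinct labels.

**(1) Local errors.** Fix $w$ and a tuple. Put $t_{-1}=0$, $t_n=\tau(w^n)$, and $\Delta_n=\Gamma_w-\Gamma_{w^n}$. For $n\ge1$, let $I_n$ be the smallest closed interval containing $t_{n-2}$, $t_{n-1}$, and $\tau(w)$. Define
$$v_n=\Delta_n(t_{n-1})-\Delta_n(t_{n-2}),\qquad \omega_n=\sup_{s,t\in I_n}\|\Delta_n(t)-\Delta_n(s)\|.$$
Stack these over the $N$ tuples to get $v_n(w)\in\mathbb R^{2N}$ and $\omega_n(w)\in\mathbb R^N$. Note that $\|v_n(w)\|\le\|\omega_n(w)\|$.

Lemma B.4 gives $\mathbb E\,\mu_w(I_n)^2\le C16^{-n}$, where for $n=1$ we also use $\mu_w[0,\tau(w)]=1$. The interval $I_n$ is independent of $\rho^n$. Applying Lemma B.3 conditionally gives
$$\mathbb E\|\omega_n(w)\|^2\le CN\,\frac{4^{-n}+16^{-n}}{q_n}\le CN\,64^{-n}.$$

Set $\beta_0=\sqrt N$, and $\beta_n=C_0\,n\,8^{-n}\sqrt N$ for $n\ge1$. Call $w$ *good* if, for all $n\ge1$,
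$$\|\omega_n(w)\|^2\le\beta_n^2\quad\text{and}\quad\mathbb E\big[\|\omega_n(w)\|^2\mid\rho^0,\dots,\rho^{n-1}\big]\le\beta_n^2.$$
By Markov's inequality, a fixed $w$ fails to be good with probability at most $\sum_n2C/(C_0^2n^2)$. Choose the absolute constant $C_0$ so that this is at most $1/2$. Let $W_\rho\subseteq W_0$ be the set of good weights. In steps (2) to (4), all seeds are fixed and $W_\rho$ is nonempty.

**(2) Weights with a common label.** We claim that if $w,w'$ are good and $\kappa_n(w)=\kappa_n(w')$ with $n\ge1$, then
$$\|F(w)-F(w')\|\le\sum_{l=1}^n\|v_l(w)-v_l(w')\|+2\beta_n.\tag{4}$$

Fix a tuple, and mark the quantities belonging to $w'$ with a prime. For $l\le n$, the points $t_l$ are common to both weights, and $\Delta_l-\Delta_l'=\Gamma_w-\Gamma_{w'}$. Telescoping gives
$$(\Gamma_w-\Gamma_{w'})(t_{n-1})=\sum_{l=1}^n(v_l-v_l').$$
Let $t$ be the median of $\tau(w)$, $\tau(w')$, and $t_{n-1}$. It lies between any two of these three numbers, so $t\in I_n\cap I_n'$. Hence the values of $\Gamma_w-\Gamma_{w'}=\Delta_n-\Delta_n'$ at $t$ and at $t_{n-1}$ differ in norm by at most $\omega_n+\omega_n'$. Lemma B.1 applies at $t$ and yields
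$$|F_x(w)-F_x(w')|\le\sum_{l=1}^n\|v_l-v_l'\|+\omega_n+\omega_n'.$$
The triangle inequality in $\mathbb R^N$ gives (4). For $n=0$, inequality (4) holds for all pairs because $F_x\in[0,1]$.

**(3) A dominating process.** Take independent standard Gaussian vectors $g_n\in\mathbb R^{2N}$, and an independent standard Gaussian $\xi_\kappa$ for each label at each level. For good $w$, define
$$Y_w=\sum_{n\ge1}\Big(n\langle g_n,v_n(w)\rangle+\beta_{n-1}\xi_{\kappa_n(w)}\Big).$$
This series converges absolutely in $L^2$.

For distinct good $w,w'$, let $n+1$ be the first positive level at which their labels differ. Then
$$\mathbb E(Y_w-Y_{w'})^2\ge\sum_{l\ge1}l^2\|v_l(w)-v_l(w')\|^2+2\beta_n^2.$$
By (4), Cauchy–Schwarz, and $\pi^2/6+2<4$, we have $\|F(w)-F(w')\|^2\le4\,\mathbb E(Y_w-Y_{w'})^2$. The Sudakov–Fernique inequality now gives
$$\mathcal G(F,W_\rho)\le2\sum_{n\ge1}\Big(n\,\mathbb E\max_{w\in W_\rho}\langle g_n,v_n(w)\rangle+\beta_{n-1}\sqrt{2L_n}\Big).\tag{5}$$

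**(4) Resampling one sketch.** Fix $n\ge1$. Draw a fresh seed at resolution $q_n$, write $\bar w$ for the resulting sketch of $w$, and write $\bar{\mathbb E}$ for expectation over this seed. Let $\bar v_n(w)$ be $v_n(w)$ with $w^n$ replaced by $\bar w$.

The endpoints $t_{n-2},t_{n-1}$ are unchanged and $\Gamma$ is affine, so $\bar{\mathbb E}\,\bar v_n(w)=0$. Put $z(w)=v_n(w)-\bar v_n(w)$. For good $w$, the two conditions in step (1) give
$$\bar{\mathbb E}z(w)=v_n(w),\qquad\bar{\mathbb E}\|z(w)\|^2=\|v_n(w)\|^2+\bar{\mathbb E}\|\bar v_n(w)\|^2\le2\beta_n^2.$$
The curve $\Gamma_w$ cancels in $z(w)$, so $z(w)$ is determined by $\kappa_n(w)$ and $\bar w$. By Lemma B.2, its set $Z$ of values satisfies $\bar{\mathbb E}\log|Z|\le L_n+q_nD$.

For $\lambda>0$, it follows that
$$\max_{w\in W_\rho}\langle g_n,v_n(w)\rangle\le\lambda\beta_n^2+\bar{\mathbb E}\max_{z\in Z}\Big(\langle g_n,z\rangle-\frac\lambda2\|z\|^2\Big).$$
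For each fixed $z$, the variable $\exp(\lambda\langle g_n,z\rangle-\lambda^2\|z\|^2/2)$ has mean 1. By Jensen's inequality, the expectation over $g_n$ of the last maximum is at most $\lambda^{-1}\log|Z|$. Optimizing $\lambda$ gives
$$\mathbb E\max_{w\in W_\rho}\langle g_n,v_n(w)\rangle\le2\beta_n\sqrt{L_n+q_nD}.\tag{6}$$

**(5) Averaging over the seeds.** Give the empty set width 0. By (3), (5), (6), and Jensen's inequality,
$$\mathbb E_\rho\,\mathcal G(F,W_\rho)\le C\sqrt{ND}\sum_{n\ge1}n^2\,8^{-n}4^n\le C\sqrt{ND}.$$

Let $X_w=\langle g,F(w)\rangle$, and let $w^*$ maximize it over $W_0$. This maximizer is independent of the seeds. Given $g$, it is therefore good with probability at least $1/2$. For any $w_0\in W_\rho$, we also have $(\max_{W_\rho}X)_+\le\max_{W_\rho}X+|X_{w_0}|$ and $\mathbb E_g|X_{w_0}|\le\sqrt N$. Consequently,
$$\mathcal G(F,W_0)\le2\,\mathbb E\big[(X_{w^*})_+\mathbf 1\{w^*\in W_\rho\}\big]\le2\,\mathbb E_\rho\,\mathcal G(F,W_\rho)+2\sqrt N.$$
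Since $D\ge1/2$, this proves Theorem 2.3. ∎

## C Details of Theorem 2.4

For pruning, $\tilde U=F$ and Theorem 2.3 applies directly. For reweighting, put $w(k)=(k_i/m_i)_i$ and
$$E_x(k)=V_x(k)-F_x(w(k)).$$
By (1) and Theorem 2.3, it suffices to show $\mathcal G(E,Q)\le C\sqrt{ND}$.

**Size of the remainder.** Let $w=w(k)$ and $t=\tau(w)$. Draw $\mathcal S$ with quotas $k$, and regard its indicator as a weight on each data point. Its fluid utility is exactly $U_x(\mathcal S)$. Let $\ell_d\le1/K$ be the length of the cell of $d$ inside $[0,t]$, and let $w_d$ be the weight of its source. Then
$$\Gamma_{\mathcal S}(t)-\Gamma_w(t)=\sum_d\big(\mathbf 1\{d\in\mathcal S\}-w_d\big)\,\ell_d\,\big(u_x(d),1-u_x(d)\big).$$
Distinct indicators have nonpositive covariance, and the vectors have nonnegative inner products and norm at most 1. The expected squared norm is thus at most $\sum_dw_d\ell_d^2\le1/K$. Lemma B.1 gives $|E_x(k)|\le K^{-1/2}$.

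**Covering the remainder.** Suppose $k'$ is $\eta$-below $k$. Then $\mu_{w(k)}-\mu_{w(k')}$ is a nonnegative measure with mass at most $\eta$ on $[0,\tau(w(k))]$. Lemma B.1 gives $|F_x(w(k))-F_x(w(k'))|\le\eta$. With Lemma A.1, we obtain $|E_x(k)-E_x(k')|\le2\eta$.

So $E(Q)$ has diameter at most $2\sqrt{N/K}$, and $E(Q_t)$ covers it at radius $2t\sqrt N/K\le2t\sqrt{N/K}$. Lemma A.2 and Dudley's inequality give
$$\mathcal G(E,Q)\le C\sqrt{NH/K}.$$
Finally, $\log(1+Kz)\le K\log(1+z)$ for $z\ge0$, so $H/K\le D$. ∎

## D Details of the Lower Bounds

It suffices to treat additive utilities and majority vote. Of the two groups of sources, call one that contributes at most half of $D$ the *reserve*. Call the other sources *free*.

### D.1 From Independent Decisions to Regret

A *pattern* is a ranking together with an answer $\pm1$ for each point. A pattern and a true answer $b\in\{\pm1\}$ define a tuple. In the additive model, $u_x(d)$ is 1 if $d$ answers $b$, and 0 otherwise.

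Define the *score* $z(w)\in[-1,1]$ of a pattern as follows. In the additive model, it is the expected sum of the retrieved answers divided by $K$. For a vote, it is the expected winning answer, counted as 0 if nothing is retrieved. In both cases,
$$\tilde U_x(w)\le\frac{1+b\,z(w)}2,$$
with equality when the reserve has weight 1.

**Definition D.1 (Shattered Patterns).** Patterns with scores $z_1,\dots,z_d$ are *shattered* if, for each $\theta\in\{\pm1\}^d$, some $w^\theta\in W$ gives the reserve weight 1 and satisfies $\theta_jz_j(w^\theta)\ge1/2$ for all $j$.

**Lemma D.1.** *If $d\ge1$ patterns are shattered, then every learner has expected regret at least $\frac1{40}\min(1,\sqrt{d/N})$ for some $P$.*

*Proof.* We use Assouad's method [14]. Let $\eta=\frac15\min(1,\sqrt{d/N})$. Under $P_\theta$, choose a pattern $j$ uniformly, and then choose $b$ with mean $\eta\theta_j$. The weights $w^\theta$ have utility at least $1/2+\eta/4$. Every $w$ has utility at most
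$$\frac12+\frac\eta{2d}\sum_j\theta_jz_j(w).$$

If $\theta,\theta'$ differ in one coordinate, then
$$\mathrm{KL}(P_\theta^N\,\|\,P_{\theta'}^N)=\frac{N\eta}d\log\frac{1+\eta}{1-\eta}\le\frac{3N\eta^2}d\le\frac3{25}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. For uniform $\theta$, the learner's output therefore satisfies $\mathbb E\,\theta_jz_j(\hat w)\le1/4$ for each $j$. Its average regret is at least $\eta/4-\eta/8=\eta/8$. ∎

It remains to shatter $cD$ patterns. In the constructions below, unmentioned points are ranked last, and unspecified answers are arbitrary.

### D.2 Pruning

**Additive utility.** Form bundles of free sources greedily, closing each bundle as soon as it has at least $K$ points. There are $d\ge1$ complete bundles. Each contributes less than 2 to $\sum_{\text{free}}\min(1,a_i)$, and the leftover sources contribute less than 1. Hence
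$$d\ge\frac13\sum_{\text{free}}\min(1,a_i).$$
For each bundle, rank $K$ of its points first with answer $+1$, followed by $K$ reserve points with answer $-1$. Keeping the bundle gives score 1, and deleting it gives score $-1$. These $d$ patterns are shattered.

**Majority vote.** For each free source, rank one of its points first with answer $+1$. Follow it by $K$ reserve points with answers $-1,+1,-1,\dots$. Whether the source is kept or deleted, the retrieved answers alternate, so the first retrieved answer wins. This shatters one pattern per free source.

Both constructions give at least $cD$ patterns. They remain shattered when reweighting is allowed.

### D.3 Reweighting

Say that a free source $i$ has $L$ *levels* if there are weights $\lambda_1,\dots,\lambda_L\in[0,1]$ with the following property. For every $\sigma\in\{\pm1\}^L$, some pattern satisfies $\sigma_\ell z(w)\ge1/2$ whenever $w_i=\lambda_\ell$ and the reserve has weight 1.

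Taking $\sigma_\ell$ to encode one binary digit of $\ell-1$ at a time gives $\lfloor\log_2L\rfloor$ shattered patterns. The other free weights are unrestricted, so these counts add over sources. We count zero patterns when $L<2$.

**Lemma D.2.** *In both models, a free source has $L=\lfloor(\log_{20}a_i-1)/2\rfloor$ levels whenever this number is positive.*

*Proof.* Rank all its points first. Let block $\ell$ consist of the positions in $(20^{2\ell-1}K,\,20^{2\ell+1}K]$, and give this block the answer $\sigma_\ell$. Put $\lambda_\ell=20^{-2\ell}$.

At weight $\lambda_\ell$, the expected number of kept points before block $\ell$ is $K/20$. The number kept up to the end of the block has mean $20K$ and variance at most $20K$. By Chebyshev's inequality, it is below $K$ with probability at most $20/361$.

The fraction $B$ of retrieved points outside block $\ell$ therefore satisfies $\mathbb EB\le1/20+20/361<1/8$. In the additive model, $\sigma_\ell z\ge1-2\,\mathbb EB\ge3/4$. For a vote, $\sigma_\ell z\ge1-2\Pr(B\ge1/2)\ge1/2$. ∎

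**Lemma D.3.** *For majority vote, a free source has $\lfloor\sqrt n/18\rfloor$ levels, where $n=\min(m_i,K)$.*

*Proof.* Put $r=\lceil2\sqrt n\rceil$, so that $2\le r\le3\sqrt n$. The interval $[K-n,K]$ contains at least $L=\lfloor\sqrt n/18\rfloor$ integers congruent to $3r$ modulo $6r$. Choose $L$ of them, $s_1,\dots,s_L$, and put $\lambda_\ell=(K-s_\ell)/n$.

Rank $n$ points of the source first, with alternating answers, followed by $K$ reserve points. The reserve answers are the first $K$ terms of a sequence of blocks of length $6r$. Each block has $3r$ equal answers followed by $3r$ opposite answers, and the block centered at $s_\ell$ starts with $\sigma_\ell$. The sum $\Pi(s)$ of the first $s$ terms then satisfies $\sigma_\ell\Pi(s)\ge2r$ whenever $|s-s_\ell|\le r$.

At weight $\lambda_\ell$, let $J$ be the number kept among the first $n$ points, and let $A$ be the sum of their answers. The retrieved answers sum to $A+\Pi(K-J)$. We have $\mathbb EJ=K-s_\ell$ and $|\mathbb EA|\le1$, and both variances are at most $n/4$.

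By Chebyshev's inequality, with probability at least $7/8$ both variables lie within $r$ of their means. On that event,
$$\sigma_\ell\big(A+\Pi(K-J)\big)\ge2r-(r+1)>0.$$
Hence $\sigma_\ell z\ge3/4$. ∎

**Combining the constructions.** Let $b_i$ and $b_i'$ be the numbers of patterns that Lemmas D.2 and D.3 supply for source $i$. Their formulas give
$$\log(1+\log(1+a_i))\le C(1+b_i),\qquad\log\min(m_i,K)\le C(1+b_i').$$
Since also $\log(1+\log(1+a_i))\le a_i$, the additive summand satisfies
$$\log(1+\log(1+a_i))\le C\big(\min(1,a_i)+b_i\big).$$
Since $1+K\log(1+a_i)\le2\min(m_i,K)\big(1+\log(1+a_i)\big)$, the vote summand satisfies
$$\log(1+K\log(1+a_i))\le C(1+b_i+b_i').$$

Sum these inequalities over the free sources, which contribute at least $D/2$. In each model, either the pruning construction or one of the level constructions shatters at least $cD$ patterns. Lemma D.1 completes the proof of Theorem 2.1. ∎
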